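\documentclass[final]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\R{\mathcal R}
\newcommand\X{\mathcal X}
\newcommand\C{\mathbb C}
\newcommand\E{\mathbb E}
\newcommand\ple{\preccurlyeq}
\newcommand\pge{\succcurlyeq}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark1}[theorem]{Remark}
\newenvironment{remark}{\begin{remark1} \rm}{\end{remark1}}

\title{Universality of GMRES with random rank completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

{\footnotesize {\bf Abstract.}
We compare GMRES, one matrix at a time, with every adaptive randomized algorithm that
uses matrix-vector products and no adjoint. The competitor may know the matrix up to
unitary similarity. If it solves a consistent system of nullity $k$ to a sufficiently
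small inverse-polynomial tolerance with $T$ products, then GMRES, applied after a random
rank-$k$ perturbation, reaches that tolerance for every consistent right-hand side in
$O((k+\log T)T^2)$ steps. If the competitor returns solutions of moderate norm, a
perturbation of rank at most $T+2$ suffices, and the count is $O(T^3)$ whatever the
nullity. The exponent $2$ is optimal: we exhibit a polynomially conditioned system of
order $n$ on which GMRES takes $n$ steps, while a randomized algorithm needs only
$O(\sqrt n)$ products.}\\

\section{Introduction}

Many large linear systems
\begin{equation}\label{axb}
Ax=b,\qquad A\in\C^{n\times n},
\end{equation}
are available only through a routine that applies $A$ to a vector. The standard solver
in this situation is GMRES \cite{SS}. When $A$ is singular, GMRES can fail even though
$b$ lies in the range $\R(A)$ \cite{BW}. Sifuentes, Gimbutas and Greengard \cite{SGG},
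in work closely related to that of Pan and Qian \cite{PQ}, treat a matrix of nullity $k$
by solving
\begin{equation}\label{completed}
(A+PQ^*)y=b,
\end{equation}
with random $P,Q\in\C^{n\times k}$. They show that $y$ solves (\ref{axb}), bound the
condition number of $A+PQ^*$, and recommend applying GMRES to (\ref{completed}).

A condition number does not control GMRES, which may stagnate for $n-1$ steps on a
unitary matrix \cite{NRT}. In fact no algorithm without access to $A^*$ is fast on all
well-conditioned matrices \cite{DEM}. What one can hope to prove is that the recommended
method is fast on a given matrix whenever {\em any} method is. We formalize the
competitor as follows. Throughout, arithmetic is exact, $\|\cdot\|$ is the $2$-norm, and
a Gaussian vector or matrix has independent standard complex normal entries.

\begin{definition}\label{def:solver}
Let $U$ be a Haar-distributed unitary matrix and $g$ an independent Gaussian vector. An
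$(\varepsilon,T)$-solver for $A$ is an adaptive, possibly randomized algorithm that
receives $b=UAg$, requests at most $T$ products with $UAU^*$, and returns a vector $x$
such that $\|UAU^*x-b\|\le\varepsilon\|b\|$ with probability at least $1/2$.
\end{definition}

The algorithm may depend on $A$ in any way, and its storage and other work are free. The
rotation hides only the basis; without it, an algorithm that knows $A$ would need no
products at all. A preconditioner, if one is used, should be regarded as part of $A$.

Our main result is that, for $\varepsilon$ below a fixed inverse power of the dimension
and the condition number, an $(\varepsilon,T)$-solver forces the existence of a single
polynomial $\pi$ with
\begin{equation}\label{headline}
\pi(0)=1,\qquad \|\pi(A+PQ^*)\|\le\varepsilon,\qquad
\deg\pi=O\big((k+\log T)\,T^2\big).
\end{equation}
Thus GMRES converges on (\ref{completed}) in that many steps for every $b$ (Theorems
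\ref{thm:main} and \ref{thm:random}). Nothing is assumed about normality, eigenvalues or
Jordan structure. To our knowledge the result is new even for $k=0$, where it concerns
ordinary GMRES. We also show that a large nullity need not be completed in full, and
that the square in (\ref{headline}) is necessary (Theorem \ref{thm:example}).

For deterministic algorithms that must succeed in every basis, it is classical that
Krylov information is optimal up to a factor of about two \cite{NY,CHOU}. Theorem
\ref{thm:example} shows that this fails for randomized algorithms, and Theorem
\ref{thm:main} determines the extent of the failure up to a logarithm. Known optimality
results against randomized algorithms concern the worst matrix in a class, defined by the
condition number \cite{DEM} or by an angular condition on the spectrum \cite{CEMMU}; see
also \cite{HHT}. The closest technical precedent is the reduction of adaptive algorithms
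to block Krylov methods, due to Chewi et al.\ \cite{CHEWI} for symmetric matrices. It
yields a space spanned by about $T^2$ vectors, with coefficients that depend on the
random starting block. Our task is to replace this space by one scalar polynomial of
nearly the same degree, small in operator norm. For symmetric low-rank approximation, a
single starting vector is known to compete with a block \cite{MMM}. For nonnormal
matrices, even the passage from GMRES residuals to the operator norm, or ``ideal GMRES''
\cite{GT}, is not automatic \cite{FJKM,TOH}.

The argument has three steps.
\begin{enumerate}
\item A solver produces an approximate relation $\sum_j q^{(j)}(A)g_j\approx0$ among
Gaussian vectors $g_j$, with polynomials $q^{(j)}$ that depend on those vectors.
\item Differentiating with respect to the $g_j$ shows that one polynomial $p(A)$ is small
modulo a block Krylov space. An estimate of logarithmic derivatives bounds the remaining
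term locally by $|p|$.
\item A determinant cancels the poles of the resolvent in the region where $|p|$ is not
small. We damp the determinant on the boundary of that region and obtain $\pi$ from a
Cauchy integral.
\end{enumerate}
Perturbing a dependence relation to produce an operator of low rank is an idea from the
theory of locally linearly dependent operators \cite{BS}. Treating the resolvent as a
meromorphic function under low-rank perturbations follows Nevanlinna \cite{NEV}. The
local bound in the second step and the damping in the third keep the degree near $T^2$.

\section{Mathematical preliminaries}

All estimates involve a parameter $K\ge\max(2,n)$. We write $X\ple Y$ if $X\le K^cY$ for
an absolute constant $c$. Constants in $O(\cdot)$ are also absolute. We set
\[ d=T+2. \]
Three standard facts will be used.
\begin{itemize}
\item[(F1)] If $G$ is an $a\times m$ Gaussian matrix with $a\ge m$, then
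$\Pr\{\sigma_{min}(G)\le t\}\le mt^2$. (Apply \cite{EDELMAN} to a square submatrix.)
\item[(F2)] If $E\subset\C$ is compact and connected and contains a disc of radius $t_0$,
and $p$ is a polynomial of degree at most $d$, then
$\max_E|p'|\le \frac{e\,d^2}{2t_0}\max_E|p|$. This is Pommerenke's inequality \cite{POM},
since the capacity of $E$ is at least $t_0$.
\item[(F3)] If $1\le\deg p\le d$ and $H>0$, the curve $\{|p|=H\}$ meets every line in at
most $2d$ points. By Crofton's formula, its length inside a disc of radius $t$ is $O(dt)$.
\end{itemize}

\begin{lemma}\label{lem:logder}
Let $u$ be a quotient of complex polynomials of degree at most $m$, and let $t$ be the
real part of a standard complex normal variable. Then $\E\,|u'(t)/u(t)|^{1/2}=O(m)$,
where the quotient is taken to be zero if $u\equiv0$.
\end{lemma}

\begin{proof}
We have $|u'(t)/u(t)|^{1/2}\le\sum_\zeta|t-\zeta|^{-1/2}$, where $\zeta$ runs over the at
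most $2m$ zeros and poles. Since $t$ has a bounded density, $\E|t-\zeta|^{-1/2}$ is
bounded uniformly in $\zeta$.
\end{proof}

The next lemma is the part of the reduction in \cite{CHEWI} that we need, in a form valid
for every matrix.

\begin{lemma}\label{lem:sim}
The run of a solver can be realized on a probability space carrying a Gaussian matrix
$G=[g_1,\dots,g_d]$, with $g_1=g$, in such a way that $U^*x$ lies in the span of
\begin{equation}\label{span}
A^ag_1\quad(1\le a\le d-1),\qquad A^ag_j\quad(0\le a\le d-1,\ 2\le j\le d).
\end{equation}
\end{lemma}

\begin{proof}
We reveal $U$ gradually. Given its restriction to a subspace $\mathcal V$, a Haar unitary
is a uniformly distributed isometry from $\mathcal V^\perp$ onto $(U\mathcal V)^\perp$.
Hence the image of a prescribed unit vector in $\mathcal V^\perp$, and the preimage of a
prescribed unit vector in $(U\mathcal V)^\perp$, are uniform on the corresponding
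spheres.

Start with $\mathcal V=\operatorname{span}(Ag_1)$, which determines $b$. Suppose that the
$j$th query $v$ has a component $w\ne0$ orthogonal to $U\mathcal V$. Let $U^*w/\|w\|$ be
the normalized projection of $g_{j+1}$ onto $\mathcal V^\perp$, which has the required
law, and adjoin it to $\mathcal V$. Now $U^*v\in\mathcal V$. If $AU^*v\notin\mathcal V$,
adjoin it too, drawing the image of the new direction with independent randomness. This
determines the answer $UAU^*v$. Treat the output $x$ as query number $T+1$, without
answering it, and complete $U$ at random. Each answer raises the largest exponent
occurring in $\mathcal V$ by at most one, so the exponents never exceed $T+1=d-1$.
\end{proof}

\section{From a solver to a polynomial}

We first allow an arbitrary perturbation of rank at most $r$, including $r=0$. The
subspace $\X$ below is invariant under both $A$ and $B$.

\begin{theorem}\label{thm:main}
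There is an absolute constant $C$ with the following property. Let $B=A+PQ^*$ with
$P,Q\in\C^{n\times r}$, let $\X=\R(A)+\R(P)$, and suppose that the restriction $B_\X$ of
$B$ to $\X$ is invertible. Let
\[ K\ge\max\big\{2,\ n,\ \|A\|,\ \|B\|,\ \|P\|,\ \|Q\|,\ \|B_\X^{-1}\|\big\},
\qquad 0<\varepsilon\le K^{-C}. \]
If $A$ has an $(\varepsilon,T)$-solver and $d=T+2$, then there is a polynomial $\pi$ with
\[ \pi(0)=1,\qquad \|\pi(B_\X)\|\le\varepsilon,\qquad \deg\pi\le C(r+\log d)\,d^2 . \]
\end{theorem}

The proof occupies this section. If $T\ge n$ or $r\ge n$, the normalized characteristic
polynomial of $B_\X$ will do. We therefore assume $T,r<n$, so that $d,r\ple1$. Put
\[ \rho=K^{-5},\qquad \Delta=\{z\in\C:|z|\le K^2\}. \]
None of the implicit constants below depends on $\varepsilon$ or $C$.

\subsection{Differentiating a dependence relation}

\begin{lemma}\label{lem:relation}
There are a point $z_0$ with $|z_0|=\rho$, a polynomial $p$ of degree at most $d$ with
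$p(0)=0$ and $p(z_0)=1$, a $d\times n$ matrix polynomial $D(z)=\sum_{a<d}D_az^a$, and
matrices $S\in\C^{n\times n}$, $V_0\in\C^{n\times d}$ with columns in $\R(A)$, such that
\begin{equation}\label{relation}
p(A)=S+\sum_aA^aV_0D_a,\qquad \|S\|\ple\varepsilon,\qquad \|V_0\|\ple1 .
\end{equation}
Moreover:
\begin{itemize}
\item[(a)] $|p(z)-1|\le1/4$ for $|z-z_0|\le t_0$, for some $t_0\le1$ with $t_0\pge1$;
\item[(b)] $\|D(z)\|\ple t^{-4}\max_{|w-z|\le t}|p(w)|$ for $z\in\Delta$ and $0<t\le1$;
\item[(c)] the coefficients of $p$ and $D$ are bounded by $K^{O(d)}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the $d^2$-dimensional space of polynomials
$q(z)=\sum_{a=1}^dq_az^a$ with $q_a\in\C^d$, with the Hilbert norm
$\|q\|_\rho^2=\sum_a\rho^{2a}\|q_a\|^2$. We write $q^{(j)}$ for the $j$th entry of $q$.
For $G\in\C^{n\times d}$ define $M_G:\mathcal P\to\R(A)$ by
\[ M_Gq=\sum_aA^aGq_a=\sum_jq^{(j)}(A)g_j . \]
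By Lemma \ref{lem:sim}, the residual $Ag_1-AU^*x$ equals $M_Gq$ for some $q$ in which the
coefficient of $z$ in $q^{(1)}$ is $1$. In particular $\|q\|_\rho\ge\rho$. Markov's
inequality gives $\|G\|\le K^3$ with probability at least $7/8$. Therefore, with
probability at least $3/8$,
\begin{equation}\label{goodG}
\|G\|\le K^3\quad\text{and}\quad
\min_{\|q\|_\rho=1}\|M_Gq\|\le\mu:=K^9\varepsilon .
\end{equation}

The relation supplied by the solver need not depend smoothly on $G$, so we replace it by
one that does. Fix an orthonormal basis $\beta_1,\dots,\beta_{d^2}$ of $\mathcal P$ and
set
\[ \Gamma_G=\mu^2(M_G^*M_G+\mu^2I)^{-1},\qquad
q_{G,l}=\Gamma_G\beta_l,\qquad u_{G,l}=M_Gq_{G,l}. \]
Always $\|q_{G,l}\|_\rho\le1$ and $\|u_{G,l}\|\le\mu/2$. Under (\ref{goodG}) we have
$\|\Gamma_G\|\ge1/2$, so $\|q_{G,l}\|_\rho\ge1/(2d)$ for some $l$.

Let $\partial_{ij}$ denote the derivative with respect to $\operatorname{Re}G_{ij}$, and
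put
\[ \xi=\max_{i,j,l}\frac{\|\partial_{ij}u_{G,l}\|}{\|u_{G,l}\|},\qquad
\chi(z)=\max_{i,j,l}\frac{\|\partial_{ij}q_{G,l}(z)\|}{\|q_{G,l}(z)\|}, \]
with $0/0=0$. By Cramer's rule, each entry of $u_{G,l}$ and of $q_{G,l}(z)$ is a quotient
of polynomials of degree at most $2d^2$ in $\operatorname{Re}G_{ij}$. Apply Lemma
\ref{lem:logder} to each entry, with the other coordinates of $G$ fixed, and sum over all
indices. This gives $\E\,\xi^{1/2}\ple1$ and $\E\,\chi(z)^{1/2}\ple1$, uniformly in $z$.
By Fubini's theorem and Markov's inequality, we can fix a matrix $G$ that satisfies
(\ref{goodG}) together with
\[ \xi\ple1,\qquad \int_{|z|\le K^2+1}\big(\chi(z)/|z|\big)^{1/2}\ple1, \]
the integral being taken with respect to area. Fix $l$ as above and write $q=q_{G,l}$,
$u=u_{G,l}$. By Parseval's identity there is a point $z_0$ with $|z_0|=\rho$ and
$\|q(z_0)\|\ge1/(2d)$.

For $c\in\C^d$ define $p$, $S$ and $D$ by
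\[ p=c^Tq,\qquad Se_i=\sum_jc_j\,\partial_{ij}u,\qquad
D(z)e_i=-\frac1z\sum_jc_j\,\partial_{ij}q(z). \]
Differentiating $u=M_Gq$ gives $\partial_{ij}u=q^{(j)}(A)e_i+M_G\partial_{ij}q$. After
multiplying by $c_j$ and summing, this is the identity in (\ref{relation}) with $V_0=AG$.
The columns of $S$ lie in $\R(A)$ because $u$ does for every $G$. Furthermore,
\[ \|S\|\ple\|c\|\,\varepsilon,\qquad \|D(z)\|\ple\|c\|\,\chi(z)\|q(z)\|/|z| . \]
If $c$ is Gaussian, then $p(z)/\|q(z)\|$ is standard complex normal, and its modulus has
a finite moment of order $-1/2$. Another use of Markov's inequality yields a vector $c$
with $\|c\|\ple1$, $|p(z_0)|\pge1$ and
\begin{equation}\label{ratio}
\int_{|z|\le K^2+1}\big(\|D(z)\|/|p(z)|\big)^{1/2}\ple1 .
\end{equation}
Rescale $c$ so that $p(z_0)=1$. This preserves $\|c\|\ple1$ and (\ref{ratio}), and
(\ref{relation}) follows.

The coefficients of $p$ satisfy $|p_a|\ple\rho^{-a}$. Hence $|p'|\ple1$ for
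$|z|\le\rho(1+1/d)$, which gives (a). The function $\|D\|^{1/2}$ is subharmonic, so its
value at $z$ is at most its mean over the disc of radius $t$ about $z$. Together with
(\ref{ratio}) this gives (b). Finally, (c) follows from the bound on $p_a$, from (b) with
$t=1$, and from Cauchy's estimates on the unit circle.
\end{proof}

\subsection{Damping on a lemniscate}

The set $\{|p|\le1\}$ may have tiny components surrounded by regions where $|p|$ is
enormous, and on such components $D$ may be as large as $K^{O(d)}$. Compensating with a
power of $p$ would take degree of order $d^2$, and we shall have to compensate $d$ times.
The following lemma does it with degree $O(d\log d)$.

\begin{lemma}\label{lem:damp}
There is a polynomial $\psi$ of degree $O(d\log d)$ with $\psi(z_0)=1$ such that
$|\psi|\le K^{O(d\log d)}$ on $\Delta$ and
\[ |\psi(z)|\,\big(1+\|D(z)\|\big)\le K^{O(\log d)}
\qquad\text{for } z\in\Delta,\ |p(z)|\le1 . \]
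\end{lemma}

\begin{proof}
For $j\ge0$ choose $H_j\in[K^{2^j},2K^{2^j}]$ different from the moduli of the critical
values of $p$. Let $\Omega_j$ be the component of $\{|p|<H_j\}$ containing $z_0$. It is a
bounded domain with smooth boundary, and by (a) it contains a disc of radius $t_0$. By
(c), $\Delta\subset\Omega_\ell$ for some $\ell=O(\log d)$.

Put $t=t_0/(8d^2)$. Applying (F2) on $\overline\Omega_j$ to the successive derivatives of
$p$ and summing the Taylor series, we find
\[ |p(z)-p(w)|\le(e^{e/16}-1)H_j\le H_j/4
\qquad\text{for } w\in\overline\Omega_j,\ |z-w|\le t . \]
This has two consequences. By (b),
\begin{equation}\label{Dlevel}
\|D(z)\|\ple H_j\qquad\text{for } z\in\Omega_j\cap\Delta .
\end{equation}
Also, since $H_j\ge2$, every point with $|p(z)|\le1$, including $z_0$, is at distance
more than $t$ from $\partial\Omega_j$.

Consider the polynomial
\[ \psi_j(z)=1+\frac{z-z_0}{2\pi i}\int_{\partial\Omega_j}
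\frac{p(w)-p(z)}{w-z}\,\frac{dw}{p(w)(w-z_0)} . \]
It has degree at most $d$, and $\psi_j(z_0)=1$. For $z\notin\partial\Omega_j$, Cauchy's
formula gives
\[ \psi_j(z)=\mathbf 1_{\Omega_j}(z)-\frac{p(z)}{2\pi i}\int_{\partial\Omega_j}
\frac{(z-z_0)\,dw}{p(w)(w-z)(w-z_0)} . \]
Suppose that $z\in\Delta$ is at distance at least $t/2$ from $\partial\Omega_j$. Then
$\int_{\partial\Omega_j}|w-z|^{-1}|w-z_0|^{-1}|dw|\ple1$. Indeed, by (F3) the part of the
curve in $|w|\le2K^2$ contributes $O(dK^2/t^2)$, and the part in
$2^mK^2<|w|\le2^{m+1}K^2$ contributes $O(d\,2^{-m})$ for each $m\ge1$. For such $z$,
therefore,
\begin{equation}\label{indicator}
|\psi_j(z)-\mathbf 1_{\Omega_j}(z)|\ple|p(z)|/H_j .
\end{equation}
In particular $|\psi_j|\ple1$ on the disc $|z-z_0|\le t/2$, and Cauchy's estimates on
that disc give $|\psi_j|\le K^{O(d)}$ on $\Delta$.

Take $\psi=\prod_{j<\ell}\psi_j^2$. Let $z\in\Delta$ with $|p(z)|\le1$, and let $j$ be the
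least index with $z\in\Omega_j$. By (\ref{indicator}) every factor of $\psi(z)$ is
$\ple1$ in modulus. If $j=0$, then $\|D(z)\|\ple1$ by (\ref{Dlevel}). If $j\ge1$, then
$|\psi_{j-1}(z)|^2\ple H_{j-1}^{-2}\le2H_j^{-1}$, which cancels the bound (\ref{Dlevel}).
\end{proof}

\subsection{Constructing the residual polynomial}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The columns of $A$, $S$, $V_0$ and $P$ lie in $\X$. We restrict $A$, $B$, $S$, $D$ and
$Q^*$ to $\X$ without changing notation. Then (\ref{relation}) still holds, and $B$ is
invertible.

{\em A factorization.} Let
\[ N_0(z)=\sum_a\Big(\sum_{i<a}z^{a-1-i}A^i\Big)(p_aI-V_0D_a). \]
By (\ref{relation}), $(zI-A)N_0=pI-S-V_0D$, and so
\[ (zI-B)N_0=pI-S-VW_0,\qquad V=[\,V_0\ \ P\,],\qquad
W_0=\begin{pmatrix}D\\Q^*N_0\end{pmatrix}. \]
Put $B_0=B-z_0I$, so that $\|B_0^{-1}\|\le2K$. Multiply by $B_0$ on the left and by
$B_0^{-1}$ on the right, and use $B_0V=(z-z_0)V-(zI-B)V$. The result is
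\begin{equation}\label{factor}
(zI-B)N=pI-S_1-VW,
\end{equation}
where
\[ N=(B_0N_0-VW_0)B_0^{-1},\qquad S_1=B_0SB_0^{-1},\qquad W=(z-z_0)W_0B_0^{-1}. \]
On $\Delta$ we have $\|N\|,\|W\|\le K^{O(d)}$ by (c), and the first $d$ of the $d+r$ rows
of $W$ have norm $\ple\|D\|$. Since $\|S_1\|\ple\varepsilon$, there is an absolute
integer $C_0$ such that $\varepsilon\le K^{-C_0}$ implies $\|S_1\|\le1/(4K)$. We take
$C\ge C_0$. As $K$ is only an upper bound, we may assume that it was enlarged at the
outset so that $\varepsilon=K^{-C_0}$.

{\em A determinant.} Choose $\theta\in[1/(2K),1/K]$ so that the curve $\{|p|=\theta\}$ is
smooth and transversal to $\partial\Delta$; only finitely many values are excluded. Let
$\Omega=\{|z|<K^2,\ |p(z)|>\theta\}$, which contains $z_0$. Its oriented boundary consists
of a part $\gamma_1$ on the curve and a part $\gamma_2$ on $\partial\Delta$. The matrix
$Y=(pI-S_1)^{-1}$ is analytic near $\overline\Omega$, with $\|Y\|\le4K$ on
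$\overline\Omega$. Define
\[ \varphi=\det(I-WYV),\qquad
\Phi=N\big(\varphi Y+YV\operatorname{adj}(I-WYV)\,WY\big). \]
Both are analytic near $\overline\Omega$. We have $\varphi(z_0)=1$ because $W(z_0)=0$, and
multiplying out with (\ref{factor}) gives
\begin{equation}\label{Phi}
(zI-B)\Phi(z)=\varphi(z)I .
\end{equation}
Hadamard's inequality, applied to the rows of $I-WYV$ and of its minors, shows that
\[ |\varphi|+\|\Phi\|\le(1+\|D\|)^d\,K^{O((r+1)d)}\qquad\text{on }\overline\Omega . \]
Let $h=\psi^dp^J$, with $J$ to be chosen. By Lemma \ref{lem:damp},
\begin{equation}\label{small}
|h|\,(|\varphi|+\|\Phi\|)\le K^{O(d(r+\log d))-J}\qquad\text{on }\gamma_1 .
\end{equation}

{\em A Cauchy integral.} The function
\[ F(z)=\frac1{2\pi i}\int_{\gamma_2}\frac{h(w)\varphi(w)}{w-z}\,dw \]
is analytic for $|z|<K^2$. Since $\|B\|\le K$, Cauchy's theorem in $\Omega$ and
(\ref{Phi}) give
\[ F(z_0)=1-\frac1{2\pi i}\int_{\gamma_1}\frac{h\varphi}{w-z_0}\,dw,\qquad
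F(B)=\frac1{2\pi i}\int_{\gamma_2}h\Phi\,dw=-\frac1{2\pi i}\int_{\gamma_1}h\Phi\,dw . \]
The length of $\gamma_1$ is $\ple1$ by (F3), and its distance from $z_0$ is at least $t_0$
by (a). In view of (\ref{small}), some $J=O(d(r+\log d))$ makes both $|F(z_0)-1|$ and
$\|F(B)\|$ at most $1/(16K)$.

Put $m=d^2(r+\log d)$. On $\gamma_2$ we have $|h\varphi|\le K^{O(m)}$, so the Taylor
coefficients of $F$ at the origin satisfy $|f_a|\le K^{O(m)-2a}$. Truncating the series
at a suitable degree $O(m)$, we obtain a polynomial $f$ with
\[ |f(z_0)|\ge1/2,\qquad \|f(B)\|\le1/(8K). \]

{\em Normalization at the origin.} Let $j$ maximize $|f_j|(2\rho)^j$ among the
coefficients of $f$. Since $\sum_a|f_a|\rho^a\ge1/2$, the maximum is at least $1/4$. The
polynomial $\pi_1(z)=\sum_{a\ge j}(f_a/f_j)z^{a-j}$ satisfies $\pi_1(0)=1$ and
\[ \pi_1(B)=f_j^{-1}B^{-j}f(B)-\sum_{a<j}(f_a/f_j)B^{a-j}. \]
Because $2\rho K\le K^{-3}$,
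\[ \|\pi_1(B)\|\le\frac{4(2\rho K)^j}{8K}+\sum_{a\ge1}(2\rho K)^a\le\frac1K . \]
The polynomial $\pi=\pi_1^{C_0}$ has the required properties.
\end{proof}

\section{Solving consistent linear systems by GMRES}

With zero initial guess, the residual of GMRES after $m$ steps on $By=b$ is the minimum of
$\|\pi(B)b\|$ over polynomials of degree at most $m$ with $\pi(0)=1$. Theorem
\ref{thm:main} therefore translates directly into iteration counts.

\subsection{Nonsingular systems}

Let $T_\varepsilon(A)$ be the least $T$ for which $A$ has an $(\varepsilon,T)$-solver. Let
$m_\varepsilon(A)$ be the least degree of a polynomial with $\pi(0)=1$ and
$\|\pi(A)\|\le\varepsilon$.

\begin{corollary}\label{cor:nonsing}
If $A$ is nonsingular with condition number $\kappa$, and
$0<\varepsilon\le(2n\kappa)^{-C}$, then
\[ T_\varepsilon(A)\le m_\varepsilon(A)\le
C\,(T_\varepsilon(A)+2)^2\log(T_\varepsilon(A)+2). \]
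\end{corollary}

\begin{proof}
For the first inequality, apply the polynomial $(1-\pi(z))/z$ of the matrix to $b$. For
the second, scale $A$ to unit norm and take $r=0$ in Theorem \ref{thm:main}.
\end{proof}

Thus a single right-hand side on which GMRES needs $m\ge2$ steps to reach this tolerance
proves a lower bound $T+2=\Omega(\sqrt{m/\log m})$ for all randomized solvers for the same
matrix. Since $m_\varepsilon(A^*)=m_\varepsilon(A)$, it also follows that
$T_\varepsilon(A^*)$ is at most quadratic in $T_\varepsilon(A)$, up to a logarithm.

\subsection{Rank-deficient systems}

For singular matrices, unmodified GMRES admits no such comparison. Let $A$ be the direct
sum of $\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$ and an identity matrix.
GMRES never reduces the first entry of the residual. Yet for a Gaussian vector $g'$ and
$v=g'-Ag'$, the vector $Ab+\alpha v$ is an exact solution for a suitable $\alpha$, and
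three products suffice to find it. Random completion removes this obstruction.

\begin{theorem}\label{thm:random}
There is an absolute constant $C'$ with the following property. Let $\|A\|=1$, let $A$
have nullity $k$ and smallest nonzero singular value $1/\kappa$, and let
\[ 0<\delta\le1/2,\qquad K\ge\max(n,\kappa,1/\delta),\qquad 0<\varepsilon\le K^{-C'} . \]
Suppose that $A$ has an $(\varepsilon,T)$-solver, put $d=T+2$, and assume that either
\begin{itemize}
\item[(i)] $r=k$; or
\item[(ii)] $d\le r\le k$, and the solver still succeeds with probability at least $1/2$
when success also requires $\|x\|\le K\|b\|$.
\end{itemize}
Let $\sqrt n\,P$ and $\sqrt n\,Q$ be independent $n\times r$ Gaussian matrices. Then, with
probability at least $1-\delta$, for every $b\in\R(A)$, GMRES applied to $(A+PQ^*)y=b$
produces an iterate with $\|Ay-b\|\le\varepsilon\|b\|$ within $C'(r+\log d)\,d^2$ steps.
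\end{theorem}

\begin{proof}
Let $\Pi$ and $\Pi_\X$ be the orthogonal projections onto $\R(A)$ and $\X=\R(A)+\R(P)$.
We shall use five estimates on $P$ and $Q$, each of which holds with probability at least
$1-\delta/5$ by (F1) or Markov's inequality. The first three are
\begin{equation}\label{PQ}
\|P\|\ple1,\qquad\|Q\|\ple1,\qquad\sigma_{min}((I-\Pi)P)\pge1 .
\end{equation}
In particular $\dim\X=n-k+r$. We claim that
\begin{equation}\label{onto}
\|\Pi_\X A^*w\|\pge\|w\|\qquad\text{for all } w\in\R(A).
\end{equation}
In case (i) this is immediate, since $\X=\C^n$.

In case (ii), regard $A$ as an operator on $\R(A)$, and let $\mathcal W\subset\R(A)$ be
spanned by its left singular vectors with singular values at most $\tau$. We first show
that $\dim\mathcal W<d$ for a suitable $\tau\pge1$. Otherwise there is a matrix $L$ with
$d$ orthonormal columns in $\mathcal W$, and
\[ \|L^*A\Pi\|\le\tau,\qquad \sigma_{min}(A^*L)\ge1/\kappa . \]
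By Lemma \ref{lem:sim}, $U^*x=G'c+u$, where $G'=[g_2,\dots,g_d]$, $c\in\C^{d-1}$ and
$u\in\R(A)$. Since $k\ge d$, each of the estimates
\[ \|G\|\ple1,\qquad\sigma_{min}((I-\Pi)G')\pge1,\qquad\sigma_{min}(L^*AG)\pge1 \]
holds with probability at least $9/10$. With positive probability all three hold and the
solver succeeds. Then $\|x\|\ple1$, so $\|c\|\ple1$ and $\|u\|\ple1$, and
\[ 1\ple\Big\|L^*AG\begin{pmatrix}-1\\c\end{pmatrix}\Big\|
=\|L^*(AU^*x-Ag_1)-L^*Au\|\ple\varepsilon+\tau . \]
This is impossible if $\tau$ is a sufficiently small fixed power of $1/K$ and $C'$ is
large enough. Fix such a $\tau$.

Now $A^*\mathcal W$ is a fixed subspace of dimension at most $r$. Our fourth estimate is
that $\|P^*A^*w_1\|\pge\|w_1\|$ for $w_1\in\mathcal W$. Write $w\in\R(A)$ as $w_1+w_2$,
with $w_1\in\mathcal W$ and $w_2\perp\mathcal W$. Then
\[ \tau\|w_2\|\le\|\Pi A^*w\|\le\|\Pi_\X A^*w\|,\qquad
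\|w_1\|\ple\|P^*A^*w\|+\|w_2\|\ple\|\Pi_\X A^*w\|, \]
which proves (\ref{onto}).

The rest follows the reasoning of \cite{SGG}, applied on $\X$. By (\ref{onto}), $A$ maps
$\X$ onto $\R(A)$ with nonzero singular values $\pge1$. The kernel of this map has
dimension $r$ and is independent of $Q$. Our fifth estimate is that $\|Q^*v\|\pge\|v\|$ on
that kernel. Consequently
\begin{equation}\label{inj}
\|v\|\ple\|Av\|+\|Q^*v\|\qquad\text{for } v\in\X .
\end{equation}
Let $B=A+PQ^*$. For $b\in\R(A)$ and any $y$ we have $(I-\Pi)(By-b)=(I-\Pi)PQ^*y$. By
(\ref{PQ}),
\begin{equation}\label{transfer}
\|Q^*y\|+\|Ay-b\|\ple\|By-b\| .
\end{equation}
Taking $b=0$ and using (\ref{inj}), we get $\|B_\X^{-1}\|\ple1$. Theorem \ref{thm:main}
now applies with a fixed power of $K$ in place of $K$. If $\pi$ is the resulting
polynomial, then after $2\deg\pi$ steps $\|By-b\|\le\varepsilon^2\|b\|$, and
(\ref{transfer}) completes the proof.
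\end{proof}

For a solver with bounded output, the choice $r=\min(k,d)$ gives $O(d^3)$ steps even when
the nullity is proportional to $n$. One need not know $T$: trying $d=2,4,8,\dots$ with the
corresponding rank and iteration limit increases the cost by a constant factor.

\begin{remark}
The smallness of $\varepsilon$ costs only logarithms. Suppose that an algorithm uses $T_0$
products and halves the residual with probability at least $1/2$, for every basis and
every consistent right-hand side. Apply it $4\lceil\log_2(1/\varepsilon)\rceil$ times as
iterative refinement, computing each new residual and rejecting unsuccessful steps. By
Markov's inequality this is an $(\varepsilon,T)$-solver with
$T=O((T_0+1)\log(1/\varepsilon))$. Theorem \ref{thm:random}(i) then applies with
$T=O((T_0+1)\log K)$.
\end{remark}

\section{An extremal example}

It remains to show that randomization can really achieve a quadratic saving. The
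algorithm below uses the block Krylov factorization of the inverse familiar from exact
linear algebra \cite{EGGSV}. Computing the middle factor ordinarily takes about $n$
products. For the matrix chosen here, it can be found with $O(\sqrt n)$.

\begin{theorem}\label{thm:example}
For every sufficiently large $s$ there is a matrix $A$ of order $n=s^2$, with
$\|A\|,\|A^{-1}\|\le n^5$, such that:
\begin{itemize}
\item[(a)] for some $b$, GMRES makes no progress during its first $n-1$ steps;
\item[(b)] for every $j\ge1$, a randomized algorithm using at most $(2j+3)s$ products
solves $UAU^*x=b$ with relative residual at most $n^{5-j}$, with probability at least
$1-1/n$, for every unitary $U$ and every $b$.
\end{itemize}
\end{theorem}

\begin{proof}
Index the coordinates modulo $n$. Let $Ze_i=e_{i+1}$, let $\Pi$ project onto the
coordinates divisible by $s$, and set
\[ \eta=n^{-5},\qquad \Lambda=\eta\Pi+(I-\Pi),\qquad A=\Lambda Z\Lambda^{-1}. \]
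The norm bounds are clear. Since $A^ae_0$ is a multiple of $e_a$, statement (a) holds with
$b=e_0$.

The algorithm uses only Gaussian vectors, products, inner products and linear
combinations, so we may analyze it with $U=I$.
\begin{enumerate}
\item Draw an $n\times s$ Gaussian matrix $G$. Compute $H_0=\eta AG$ and
$H=H_0(H_0^*H_0)^{-1/2}$. For a matrix $c=[c_0,\dots,c_{s-1}]\in\C^{s\times s}$ and a
vector $v\in\C^n$, define
\[ \mathcal S(c)=\sum_{a=0}^{s-1}A^aHc_a,\qquad
\mathcal T(v)=\big[H^*A^{s-1}v,\ H^*A^{s-2}v,\ \dots,\ H^*v\big]. \]
Each map can be evaluated with $s-1$ products, the first by Horner's rule.
\item Compute the $s\times s$ matrix $\widehat M=\mathcal T(A\,\mathcal S(I))$.
\item Starting from $x=0$, repeat $j$ times the update
$x\leftarrow x+\mathcal S\big(\widehat M^*\,\mathcal T(b-Ax)\big)$.
\end{enumerate}
The total number of products is at most $s+(j+1)(2s-1)\le(2j+3)s$.

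By (F1) and Markov's inequality, $\sigma_{min}(\Pi G)\ge1/n$ and $\|G\|\le n^2$ with
probability at least $1-1/n$. Assume these bounds. Since $\Lambda Z\Pi=Z\Pi$,
\[ H_0=Z\Pi G+\eta\Lambda Z(I-\Pi)G,\qquad
\Lambda^{-1}H_0=Z\Pi G+\eta Z(I-\Pi)G . \]
Hence $\|(H_0^*H_0)^{-1/2}\|\le2n$, and both $H$ and $\Lambda^{-1}H$ are within $2n^{-2}$
of $Z\Pi G(H_0^*H_0)^{-1/2}$. Let $X$ be the isometric polar factor of the last matrix.
Its range is $\R(Z\Pi)$, so $\Lambda X=X$. As $H$ has orthonormal columns, we obtain
\[ \|\Lambda^{-1}H-X\|\le4n^{-2},\qquad \|\Lambda H-X\|\le4n^{-2}. \]
Give $\C^{s\times s}$ the Frobenius norm. The maps $\Lambda^{-1}\mathcal S$ and
$\mathcal T\Lambda$ are then within $4\sqrt s\,n^{-2}$, respectively, of
\[ \mathcal S_0(c)=\sum_{a=0}^{s-1}Z^aXc_a,\qquad
\mathcal T_0(v)=\big[X^*Z^{s-1}v,\ \dots,\ X^*v\big]. \]
Now $X^*Z^aX=0$ unless $s$ divides $a$, and $M=X^*Z^sX$ is unitary. It follows that
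$\mathcal S_0$ and $\mathcal T_0$ are unitary, that
$\mathcal T_0(Z\mathcal S_0(c))=Mc$, and hence that
\[ Z\,\mathcal S_0\big(M^*\mathcal T_0(v)\big)=v\qquad\text{for all } v . \]
Taking $c=I$, whose norm is $\sqrt s$, we get $\|\widehat M-M\|=O(s\,n^{-2})$. Each update
therefore multiplies $\Lambda^{-1}(b-Ax)$ by a matrix of norm $O(s\,n^{-2})$, which is at
most $1/n$ for large $s$. Finally $\|\Lambda\|\,\|\Lambda^{-1}\|=n^5$.
\end{proof}

For every fixed inverse power $\varepsilon$ of $n$, this matrix has
$T_\varepsilon(A)=O(\sqrt n)$ and $m_\varepsilon(A)=n$. Corollary \ref{cor:nonsing} is
thus sharp up to its logarithm, both for the operator norm and for GMRES itself.

\section{Conclusions}

For consistent systems of bounded nullity, GMRES after random rank completion is within a
square and a logarithm of the best adjoint-free solver for each individual matrix, and
the square cannot be avoided. For arbitrary nullity, a partial completion is within a cube
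of the best solver with bounded output. In each case one polynomial serves all right-hand
sides.

We do not know whether the factor $\log T$ is necessary, or whether the term $rT^2$ can be
reduced to $rT$. The latter would replace the cube by a square, up to a logarithm. The
results count products in exact arithmetic, and the effect of inexact products, such as
those delivered by fast summation methods, remains to be studied.

\begin{thebibliography}{99}

\bibitem{BS} M.~Bre\v{s}ar and P.~\v{S}emrl, {\em On locally linearly dependent operators
and derivations}, Trans. Amer. Math. Soc., 351 (1999), pp.~1257--1275.

\bibitem{BW} P.~N. Brown and H.~F. Walker, {\em GMRES on (nearly) singular systems}, SIAM
J. Matrix Anal. Appl., 18 (1997), pp.~37--51.

\bibitem{CEMMU} C.~Chen, E.~N.~W. Epperly, M.~W. Mahoney, R.~A. Meyer, and J.~Urschel,
{\em A new angle on matrix-vector complexity}, arXiv:2611.31955, 2026.

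\bibitem{CHEWI} S.~Chewi, J.~de~Dios~Pont, J.~Li, C.~Lu, and S.~Narayanan, {\em Query lower
bounds for log-concave sampling}, J. ACM, 71 (2024).

\bibitem{CHOU} A.~W. Chou, {\em On the optimality of Krylov information}, J. Complexity, 3
(1987), pp.~26--40.

\bibitem{DEM} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer, {\em The matrix-vector
complexity of $Ax=b$}, arXiv:2602.04842, 2026.

\bibitem{EGGSV} W.~Eberly, M.~Giesbrecht, P.~Giorgi, A.~Storjohann, and G.~Villard,
{\em Solving sparse rational linear systems}, in Proc. ISSAC, 2006, pp.~63--70.

\bibitem{EDELMAN} A.~Edelman, {\em Eigenvalues and condition numbers of random matrices},
SIAM J. Matrix Anal. Appl., 9 (1988), pp.~543--560.

\bibitem{FJKM} V.~Faber, W.~Joubert, E.~Knill, and T.~Manteuffel, {\em Minimal residual
method stronger than polynomial preconditioning}, SIAM J. Matrix Anal. Appl., 17 (1996),
pp.~707--729.

\bibitem{GT} A.~Greenbaum and L.~N. Trefethen, {\em GMRES/CR and Arnoldi/Lanczos as matrix
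approximation problems}, SIAM J. Sci. Comput., 15 (1994), pp.~359--368.

\bibitem{HHT} D.~Halikias, M.~E. Hochstenbach, and A.~Townsend, {\em Transpose-free linear
algebra}, arXiv:2606.01335, 2026.

\bibitem{MMM} R.~A. Meyer, C.~Musco, and C.~Musco, {\em On the unreasonable effectiveness
of single vector Krylov methods for low-rank approximation}, in Proc. SODA, 2024,
pp.~811--845.

\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin, {\em Problem Complexity and Method
Efficiency in Optimization}, Wiley, 1983.

\bibitem{NRT} N.~M. Nachtigal, S.~C. Reddy, and L.~N. Trefethen, {\em How fast are
nonsymmetric matrix iterations?}, SIAM J. Matrix Anal. Appl., 13 (1992), pp.~778--795.

\bibitem{NEV} O.~Nevanlinna, {\em Meromorphic Functions and Linear Algebra}, Fields
Institute Monographs 18, AMS, 2003.

\bibitem{PQ} V.~Y. Pan and G.~Qian, {\em Randomized preprocessing of homogeneous linear
systems of equations}, Linear Algebra Appl., 432 (2010), pp.~3272--3318.

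\bibitem{POM} Ch.~Pommerenke, {\em On the derivative of a polynomial}, Michigan Math. J., 6
(1959), pp.~373--375.

\bibitem{SS} Y.~Saad and M.~H. Schultz, {\em GMRES: a generalized minimal residual
algorithm for solving nonsymmetric linear systems}, SIAM J. Sci. Statist. Comput., 7
(1986), pp.~856--869.

\bibitem{SGG} J.~Sifuentes, Z.~Gimbutas, and L.~Greengard, {\em Randomized methods for
rank-deficient linear systems}, Electron. Trans. Numer. Anal., 44 (2015), pp.~177--188;
arXiv:1401.3068.

\bibitem{TOH} K.-C. Toh, {\em GMRES vs.\ ideal GMRES}, SIAM J. Matrix Anal. Appl., 18
(1997), pp.~30--36.

\end{thebibliography}

\end{document}
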